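# Softened Policy Iteration for Markov Games: Global Convergence with Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Pérolat et al. (2016a) showed that the Optimal Bellman Residual (OBR) of a zero-sum Markov Game controls the loss of a greedy strategy, and that the policy iteration direction decreases this residual locally. Nothing guarantees that their softened algorithms make the residual small. This paper turns the two statements into a global theorem. We keep the softened update and change only the pair of strategies that is evaluated.

If pairs can be evaluated within $\varepsilon$, then $\tilde O(1/(1-\gamma))$ evaluations produce stationary strategies whose duality gap is within any fixed factor larger than one of $2(1+\gamma)\varepsilon/(1-\gamma)$. The number of evaluations does not depend on the number of states, and no Bellman backup or best response is used. Lower bounds show that the error constant is exactly optimal and that the number of evaluations is optimal up to logarithms. With linear features, the method drives the OBR down to the residual of strategy evaluation. With the LSPI evaluation step, it drives the Projected OBR to zero, provided that step is defined for every pair.

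## 1. Introduction

In a zero-sum Markov Game (MG), two players jointly steer a Markov chain, and one pays what the other earns. Large games are solved approximately, usually in the span of a few features. The simplest operation in that setting is to estimate the $Q$-function of a fixed pair of strategies, which is a linear problem. This paper asks how well, and how fast, a game can be solved with that operation alone. We write $H=1/(1-\gamma)$ for the horizon.

Value iteration (Shapley, 1953) needs Bellman backups. These may leave the span even when it contains the $Q$-function of every pair, and projecting them can cause divergence (Tsitsiklis & Van Roy, 1996). The algorithm of Hoffman & Karp (1966) needs a best response at each iteration. That of Pollatschek & Avi-Itzhak (1969) only evaluates pairs, but it can cycle (Van der Wal, 1978). Filar & Tolwinski (1991) added a line search to it.

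Pérolat et al. (2016a) brought this softening to Least Squares Policy Iteration (LSPI) and Bellman Residual Minimization Policy Iteration (BRMPI). Their Theorem 1 bounds the loss by the OBR, and their Theorem 2 gives local descent where the OBR is differentiable. They left convergence open. Badger et al. (2026) have since shown that the line search of Filar & Tolwinski can fail without any approximation.

The known remedies use stronger operations. Badger et al. fall back on value iteration, and Winnicki & Srikant (2023) use a deep lookahead. The schemes of Pérolat et al. (2015) approximate backups or best responses and amplify errors by order $H^2$. Pérolat et al. (2016b) reduce this to order $H$ with non-stationary strategies. Nested policy gradient methods (Zhao et al., 2022) need a number of iterations polynomial in the inverse accuracy. Explicitly given games can now be approximated in polynomial time (Asadi, 2026), at a cost that grows with the number of states.

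More is known for Markov Decision Processes (MDPs). Weisz et al. (2022) obtain a loss $O(H\varepsilon)$ from $\tilde O(H)$ evaluations. Their argument relies on monotone improvement, which fails when both players change strategy. Lee & Yang (2026) study the stationary points of the residual.

Our first contribution is a softened iteration whose final OBR equals, up to any tolerance and at every point, a weighted average of the residuals of its evaluations (Section 3). This gives the loss and the number of evaluations announced above. To our knowledge, this guarantee was not available for games. Our second contribution is to deduce global guarantees for BRMPI and LSPI, including LSPI with batch data (Section 4). Finally, we prove matching lower bounds (Section 5).

## 2. Background

The state space $S$ is finite, and each player has at most $m$ actions per state. Let $X$ be the set of triples $x=(s,a^1,a^2)$. Rewards $r(x)$ lie in $[0,1]$, the kernel is $p(s'|x)$, and $\gamma\in(0,1)$. Player 1 maximizes. We put $\ell=2+\ln m$, and $\|\cdot\|$ always denotes the supremum norm.

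A *pair* $\pi=\mu\otimes\nu$ consists of one stationary mixed strategy for each player. For $v\in\mathbb R^S$ and $Q\in\mathbb R^X$, write

$$(pv)(x)=\sum_{s'}p(s'|x)v(s'),\qquad (\pi Q)(s)=\sum_{a^1,a^2}\mu(a^1|s)\nu(a^2|s)Q(s,a^1,a^2).$$

Let $V(Q)(s)$ be the value of the matrix game $Q(s,\cdot,\cdot)$. A *minmax pair* of $Q$ is optimal in all these matrix games. The Bellman operators are

$$\mathcal T_\pi Q=r+\gamma p\pi Q,\qquad \mathcal T^*Q=r+\gamma pV(Q).$$

Their fixed points are $Q_\pi$ and $Q^*$, and the OBR is $\mathcal T^*Q-Q$. Set $v_\pi=\pi Q_\pi$, $v^*=V(Q^*)$, $v_\mu=\min_\nu v_{\mu,\nu}$ and $Q_\mu=\min_\nu Q_{\mu,\nu}$. The duality gap

$$\operatorname{Gap}(\mu,\nu)=\Big\|\max_{\mu'}v_{\mu',\nu}-\min_{\nu'}v_{\mu,\nu'}\Big\|$$

bounds the loss of both players. In particular, it bounds $\|v^*-v_\mu\|$.

An *evaluator of accuracy* $\varepsilon$ receives a pair $\pi$ and returns some $\hat Q$ with $\|\hat Q-Q_\pi\|\le\varepsilon$. Its errors may be adversarial and may depend on earlier calls. The *residual of the call* is

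$$e=\mathcal T_\pi\hat Q-\hat Q=(\gamma p\pi-I)(\hat Q-Q_\pi),\qquad\text{so that}\quad \|e\|\le(1+\gamma)\varepsilon. \tag{1}$$

Let $\Gamma_\pi=(1-\gamma)(I-\gamma p\pi)^{-1}$, a stochastic matrix. For a positive distribution $\rho$ on $X$, let $C_\pi=\max_x(\rho^\top\Gamma_\pi)(x)/\rho(x)$. We use Theorem 1 of Pérolat et al. (2016a) in the following form.

**Lemma 1.** *Let $(\mu,\nu)$ be a minmax pair of $Q$ and $\delta=\mathcal T^*Q-Q$. Let $\mu^*$ be optimal and let $\bar\nu$ be a best response to $\mu$. Then*

$$\operatorname{Gap}(\mu,\nu)\le2H\|\delta\|,\qquad 0\le Q^*-Q_\mu\le H(\Gamma_{\mu^*,\nu}-\Gamma_{\mu,\bar\nu})\delta .$$

*Moreover, $\|\Gamma_\pi f\|_{2,\rho}\le\sqrt{C_\pi}\,\|f\|_{2,\rho}$ for all $\pi$ and $f$.*

*Proof.* See Appendix B. □

The original statement has the $\mathcal L_2$-norm of the density under the square root, where we have its supremum. Appendix B shows that the original form does not hold.

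We also need quantal response equilibria (McKelvey & Palfrey, 1995). For a matrix $M$ and a temperature $\tau>0$, let

$$\Lambda_M(\mu,\nu)=\mu^\top M\nu+\tau\operatorname{Ent}(\mu)-\tau\operatorname{Ent}(\nu),\qquad V_\tau(M)=\max_\mu\min_\nu\Lambda_M(\mu,\nu),$$

where $\operatorname{Ent}$ is the Shannon entropy. The saddle point is unique and satisfies

$$\mu\propto\exp(M\nu/\tau),\qquad \nu\propto\exp(-M^\top\mu/\tau). \tag{2}$$

We write $\pi_\tau(M)=\mu\otimes\nu$. Both $V(M)$ and $\pi_\tau(M)M$ are within $\tau\ln m$ of $V_\tau(M)$. We apply these definitions to $Q$ state by state and set $\mathcal T_\tau Q=r+\gamma pV_\tau(Q)$. Matrix games are assumed to be solved exactly. The evaluator always works with the original, unregularized rewards.

## 3. A Secant Method on the Smoothed OBR

The softened update of Pérolat et al. (2016a) is $Q\leftarrow(1-\alpha)Q+\alpha\hat Q$, where $\hat Q$ evaluates a minmax pair of $Q$. A first repair is to evaluate $\pi_\tau(Q)$ instead. Bounding the second-order error of this step leads to a learning rate of order $H^{-2}$. To reach order $H^{-1}$, we evaluate a pair that cancels this error.

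### 3.1. Secant Pairs

Fix $Q$ and $\tau$, and let $\pi_0=\mu_0\otimes\nu_0=\pi_\tau(Q)$. For $W\in\mathbb R^X$, define at each state

$$W^\circ=W-\pi_0W,\qquad |W|_0=(\pi_0W^2)^{1/2}.$$

For a displacement $D\in\mathbb R^X$ with $\|D\|\le\tau/4$, define, again at each state,

$$R=V_\tau(Q+D)-V_\tau(Q)-\pi_0D,$$

$$f_1(a^1)=(D\nu_0)(a^1)-\pi_0D,\qquad f_2(a^2)=(D^\top\mu_0)(a^2)-\pi_0D.$$

Take $f=f_1$ if $R\ge0$, and $f=f_2$ otherwise. The *secant pair* of $D$ is

$$\pi[D]=(1+w[D])\,\pi_0,\qquad w[D]=\frac{R\,f}{|f|_0^2},$$

with $w[D]=0$ when $R=0$. At each state, at most one player departs from $\pi_0$, and the sign of $R$ decides which. Lemma 2 shows that $\pi[D]$ is a pair and that it reproduces the change of value exactly:

$$\pi[D]\,D=V_\tau(Q+D)-V_\tau(Q). \tag{3}$$

### 3.2. The Algorithm

The step depends on the evaluated pair, and the secant pair depends on the step. Algorithm 1 resolves this dependence with a short inner loop. The clipping makes the loop ignore changes that evaluation errors could explain.

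**Algorithm 1** Secant-softened policy iteration

```
Input: an evaluator Eval of accuracy ε, a tolerance η in (0,1).
J = ⌈log2(8H(1+ε/η))⌉,  Q = 0,  κ = 1
while κ > η do
    τ = κ/(16ℓ),  α = 1/(10^6 Hℓ(1+ε/κ)(1+Jε/κ))
    repeat ⌈2/α⌉ times
        D_0 = 0          (° and π[·] refer to the current Q and τ)
        for j = 0,...,J do
            Q̂_j = Eval(π[D_j])
            Y_j = α(Q̂_j − Q)°,  λ_j = (4j+2)αε
            D_{j+1} = D_j clipped entrywise to [Y_j − λ_j, Y_j + λ_j]
        end for
        Q = (1−α)Q + αQ̂_J
    κ = κ/2
end while
output Q
```

Several ingredients come from earlier work:

- Identity (3) is the defining property of a discrete gradient (Gonzalez, 1996). Here it must be realized by a product of mixed strategies.
- Cardoso et al. (2019) play regularized saddle points to track the value of an averaged matrix game.
- Error averaging is known for regularized iterations in MDPs (Vieillard et al., 2020).
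- The clipping is inspired by the confident updates of Weisz et al. (2022).
- Our analysis of the inner loop uses the total variance argument (Azar et al., 2013), in a norm modeled on the one Tevzadze (2008) used for quadratic backward equations.

### 3.3. Global Convergence

**Theorem 1.** *For every MG, every evaluator of accuracy $\varepsilon\ge0$ and every $\eta\in(0,1)$, Algorithm 1 is well defined and makes*

$$K=O\!\left(H\ell J\left[\log\frac2\eta+J\,\frac\varepsilon\eta\Big(1+\frac\varepsilon\eta\Big)\right]\right)$$

*calls, with an absolute implied constant. Let $\hat Q^{(k)}$ and $e^{(k)}$ be the answer and the residual of call $k$. There are weights $c_k\ge0$ with $\sum_kc_k\le1$ such that the output is $Q=\sum_kc_k\hat Q^{(k)}$ and*

$$\Big\|\mathcal T^*Q-Q-\sum_kc_ke^{(k)}\Big\|\le\eta. \tag{4}$$

*Consequently, every minmax pair $(\mu,\nu)$ of $Q$ satisfies*

$$\operatorname{Gap}(\mu,\nu)\le\frac{2(1+\gamma)\varepsilon+2\eta}{1-\gamma}, \tag{5}$$

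*and, for every positive distribution $\rho$,*

$$\|Q^*-Q_\mu\|_{2,\rho}\le\frac{\sqrt{C_{\mu^*,\nu}}+\sqrt{C_{\mu,\bar\nu}}}{1-\gamma}\,\max_k\|e^{(k)}\|_{2,\rho}+\frac{2\eta}{1-\gamma}. \tag{6}$$

*Proof.* See Appendix A. □

Inequality (6) has the form of the bound of Pérolat et al. (2016a). The OBR, which their algorithms were not known to control, is replaced by the residual of linear evaluation problems.

For $0<\varepsilon<1$, take $\eta=\theta\varepsilon$ with a fixed $\theta\in(0,1)$. Then

$$\operatorname{Gap}(\mu,\nu)\le\frac{2(1+\gamma+\theta)}{1-\gamma}\,\varepsilon\qquad\text{after}\qquad O_\theta\!\Big(H\ell\,\log(2H)\log\frac{2H}\varepsilon\Big)\text{ calls.}$$

The inner loop can be dropped at the price of one more factor $H$. What remains is the update of Pérolat et al. with $\pi_\tau(Q)$ in place of the minmax pair and a preset learning rate.

**Theorem 2.** *Run Algorithm 1 with $J=0$ and $\alpha=1/\big(10^4H^2\ell(1+\varepsilon/\kappa)^2\big)$. The conclusions of Theorem 1 then hold with $K=O\big(H^2\ell\,[\log(2/\eta)+\varepsilon^2/\eta^2]\big)$.*

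*Proof.* See Appendix A. □

## 4. Linear Function Approximation and Batch Data

Let $\Phi$ have $d$ linearly independent columns, and let $\Delta_\rho=\operatorname{diag}(\rho)$. Let $\Pi_\rho$ be the $\rho$-orthogonal projection onto $\operatorname{Span}(\Phi)$. If the evaluator answers in this span, every iterate has the form $\Phi\omega$. Each evaluated pair is then described by at most $J+1$ weight vectors, and computing it at one state takes two regularized matrix games.

### 4.1. BRMPI

The BRMPI evaluator returns the minimizer of $\|\mathcal T_\pi\Phi\omega-\Phi\omega\|_{2,\rho}$, with $\rho$ positive. Define

$$\varepsilon_\Phi=\max_\pi\min_\omega\|\mathcal T_\pi\Phi\omega-\Phi\omega\|_{2,\rho}.$$

**Corollary 1.** *For every MG, $\Phi$ and positive $\rho$, this evaluator has a finite accuracy $\varepsilon$, and Algorithm 1 returns $\Phi\omega$ with*

$$\|\mathcal T^*\Phi\omega-\Phi\omega\|_{2,\rho}\le\varepsilon_\Phi+\eta.$$

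*Inequality (6) holds with $\varepsilon_\Phi$ in place of the maximum.*

*Proof.* See Appendix B. □

The supremum-norm accuracy affects only the number of calls. The coefficient of $\varepsilon_\Phi$ cannot be lowered: when each player has one action, $\varepsilon_\Phi$ is the minimum of the left-hand side.

### 4.2. LSPI

The LSPI evaluator (Lagoudakis & Parr, 2003) returns $\Phi A_\pi^{-1}\Phi^\top\Delta_\rho r$, where $A_\pi=\Phi^\top\Delta_\rho(I-\gamma p\pi)\Phi$. Here $\rho$ may have zeros.

**Corollary 2.** *Suppose that $A_\pi$ is invertible for every pair of mixed strategies. Then this evaluator has a finite accuracy, and Algorithm 1 returns $\Phi\omega_\eta$ with*

$$\|\Pi_\rho\mathcal T^*\Phi\omega_\eta-\Phi\omega_\eta\|_{2,\rho}\le\eta.$$

*The Projected OBR has a unique zero $\omega^*$, and $\omega_\eta\to\omega^*$ as $\eta\to0$.*

*Proof.* See Appendix B. □

No contraction property of $\Pi_\rho\mathcal T^*$ is assumed. The temperature also tends to zero, whereas the convergent on-policy scheme of Perkins & Precup (2002) needs an improvement step with a small Lipschitz constant.

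Corollary 2 covers batch data. Take $\rho$, $r$ and $p$ to be their empirical versions, and complete the game arbitrarily on unobserved triples. Up to normalization, $A_\pi$ is then the matrix of batch LSPI. The algorithm therefore drives the empirical projected residual to zero.

### 4.3. Rollouts

Suppose that every $Q_\pi$ is within $\varepsilon_0$ of the span in supremum norm. By the Kiefer–Wolfowitz theorem (see Lattimore et al., 2020), some $\rho$ supported on at most $d(d+1)/2$ triples satisfies $\|\Pi_\rho f\|\le\sqrt d\,\|f\|_{2,\rho}$ for all $f$.

Projecting rollout estimates that are accurate within $\varepsilon_1$ on this support gives an evaluator of accuracy $\varepsilon_0+\sqrt d(\varepsilon_0+\varepsilon_1)$. Given this design and a simulator, (5) yields a gap $O(\sqrt d\,H(\varepsilon_0+\varepsilon_1))$ with high probability, at a cost independent of $|S|$.

## 5. Lower Bounds

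Consider any algorithm, possibly randomized, that knows $\gamma$, $\varepsilon$ and the sets of states and actions. It learns about $r$ and $p$ only through at most $K\ge1$ calls to an evaluator, and it outputs a stationary strategy $\mu$.

**Theorem 3.**

*(i) Let $0<\varepsilon\le1/4$ and $0<\theta<1/3$. There are an MG of size polynomial in $K$, $H$ and $1/\theta$, and an evaluator of accuracy $\varepsilon$, for which*

$$\mathbb E\|v^*-v_\mu\|\ge(1-3\theta)\,\frac{2(1+\gamma)}{1-\gamma}\,\varepsilon.$$

*(ii) Let $0<\varepsilon\le1/H$ and $K\le H/40$. There are an MDP with two actions, and an evaluator of accuracy $\varepsilon$, for which $\mathbb E\|v^*-v_\mu\|\ge H\sqrt\varepsilon/4$.*

*Proof.* See Appendix C. □

By (i), the coefficient of $\varepsilon$ in (5) is optimal for every $\gamma$, among algorithms whose number of calls is polylogarithmic in the size of the game. By (ii), a loss $O(H\varepsilon)$ requires $\Omega(H)$ calls when $\varepsilon$ is small. For example, with two actions and $\varepsilon=H^{-2}$, the optimal number of calls lies between $\Omega(H)$ and $O(H\log^2H)$.

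## 6. Conclusion

Evaluating pairs and averaging the results is enough to solve a zero-sum MG. With secant pairs, softened policy iteration has the best possible error constant and, up to logarithms, needs no more evaluations than an MDP requires in the worst case. The same theorem gives global guarantees for both residuals studied by Pérolat et al. (2016a).

These guarantees concern the modified choice of pair, and do not apply to the original line search with minmax pairs. Three questions remain. The first is whether the logarithmic factors can be removed. The second is whether a line search can replace our learning rate, which needs an upper bound on $\varepsilon$ and whose constant we have not optimized. The third is whether the number of calls can be bounded using only $\mathcal L_2$ errors.

## A. Proofs of Theorems 1 and 2

In Sections A.1 to A.3, $Q$ and $\tau$ are fixed, and the notation is that of Section 3.1.

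### A.1. Secant Pairs at One State

Fix a state and let $M$ be the matrix of $Q$ there. Given $D$, put

$$\pi_1=\mu_1\otimes\nu_1=\pi_\tau(M+D),\qquad h=\|\sqrt{\pi_1}-\sqrt{\pi_0}\|_2.$$

The maps $D\mapsto f_1$ and $D\mapsto f_2$ are orthogonal projections in $\mathcal L_2(\pi_0)$. Hence $|f|_0\le|D|_0$ and $\pi_0(fD)=|f|_0^2$. Also $\pi_0f=0$ and $\|f\|\le2\|D\|$.

**Lemma 2.** *Let $\|D\|,\|D'\|\le\tau/4$.*

*(a) We have $h\le4|f|_0/\tau$ and $|R|\le2|f|_0^2/\tau$.*

*(b) $\pi[D]$ is a pair, it satisfies (3), and $|w[D]|_0\le2|D|_0/\tau$.*

*(c) We have*
$$|w[D]-w[D']|_0\le\frac{10}\tau|D-D'|_0+\frac8{\tau^2}\big(|D|_0+|D'|_0\big)\|D-D'\|.$$

*(d) We have $|(\pi[D]-\pi[D'])M|\le\sqrt2\,\tau\ell\,|w[D]-w[D']|_0$ and $|\pi[D]M-V_\tau(M)|\le2\tau\ell$.*

*Proof.* (a) Write $\pi_1-\pi_0=2\sqrt{\pi_0}(\sqrt{\pi_1}-\sqrt{\pi_0})+(\sqrt{\pi_1}-\sqrt{\pi_0})^2$. For every matrix $W$, this gives

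$$|(\pi_1-\pi_0)W|\le2h|W|_0+h^2\|W\|. \tag{7}$$

By (2),

$$\Lambda_M(\mu_1,\nu_0)=V_\tau(M)-\tau\mathrm{KL}(\mu_1\Vert\mu_0),\qquad \Lambda_{M+D}(\mu_1,\nu_0)=V_\tau(M+D)+\tau\mathrm{KL}(\nu_0\Vert\nu_1).$$

The second left-hand side exceeds the first by $\mu_1^\top D\nu_0=\pi_0D+(\pi_1-\pi_0)f_1$. A KL divergence dominates the corresponding squared Hellinger distance, and the latter is subadditive over products. Therefore

$$R+\tau h^2\le(\pi_1-\pi_0)f_1.$$

The same argument at $(\mu_0,\nu_1)$ gives $-R+\tau h^2\le-(\pi_1-\pi_0)f_2$. Use the inequality that matches the sign of $R$, and apply (7) with $\|f\|\le\tau/2$. We obtain

$$|R|+\tau h^2/2\le2h|f|_0.$$

This gives the bound on $h$. Maximizing $2h|f|_0-\tau h^2/2$ over $h$ gives the bound on $R$. Since $M$ is arbitrary, these bounds also show that $V_\tau$ is continuously differentiable with gradient $\pi_\tau$.

(b) By (a), $R\ne0$ implies $f\ne0$, so $w[D]$ is defined. Moreover $|w[D]|\le2|f|/\tau\le1$ entrywise. The function $w[D]$ is centered and depends on the action of one player only, so $\pi[D]$ is a pair. Finally, $\pi_0(w[D]D)=R$, which is (3).

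(c) Let $E=D-D'$ and $D_t=D'+tE$ for $t\in[0,1]$. Regard $R$, $f$, $h$ and $w$ as functions of $t$. By (a), $|w|_0\le\sqrt{2|R|/\tau}$, so $w$ is continuous at the zeros of $R$.

On an interval where $R\ne0$, the choice between $f_1$ and $f_2$ is constant. There $|\dot f|_0\le|E|_0$ and $\dot R=(\pi_1-\pi_0)E$. By (7) and (a),

$$|\dot R|\le\frac{4|f|_0}\tau\Big(2|E|_0+\frac{4|D_t|_0}\tau\|E\|\Big).$$

The derivative of $f/|f|_0^2$ is a reflection of $\dot f$ divided by $|f|_0^2$. Hence

$$|\dot w|_0\le\frac{|\dot R|}{|f|_0}+\frac{|R|\,|\dot f|_0}{|f|_0^2}\le\frac{10}\tau|E|_0+\frac{16}{\tau^2}|D_t|_0\|E\|.$$

If $R$ has no zero, integrate over $[0,1]$. Otherwise integrate up to its first zero and from its last zero, at both of which $w=0$. Conclude with $\int_0^1|D_t|_0\,dt\le(|D|_0+|D'|_0)/2$.

(d) Write $w[D]-w[D']=u_1(a^1)+u_2(a^2)$, where $u_1$ and $u_2$ are centered, hence orthogonal. By (2),

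$$(\pi[D]-\pi[D'])M=\tau\,\mathbb E_{\mu_0}[u_1\ln\mu_0]-\tau\,\mathbb E_{\nu_0}[u_2\ln\nu_0].$$

Under $\mu_0$, the nonnegative variable $-\ln\mu_0$ exceeds $\ln m+t$ with probability at most $\exp(-t)$. Its $\mathcal L_2$-norm is thus at most $\ln m+\sqrt2\le\ell$. The same holds for $\nu_0$, and Cauchy–Schwarz gives the first claim. For the second, take $D'=0$ and use $|w[D]|_0\le1/2$ and $|\pi_0M-V_\tau(M)|\le\tau\ell$. □

### A.2. A Norm Adapted to the Current Pair

Let $G=(I-\gamma\pi_0p)^{-1}$. This is a nonnegative matrix on $S$ with row sums $H$. For $g\in\mathbb R^S$ and $W\in\mathbb R^X$, set

$$[g]_1=\big\|G|g|\big\|,\qquad [g]_2=\|Gg^2\|^{1/2},\qquad N(W)=\|W\|+\big[\,|W|_0\big]_2.$$

These are norms, and each is monotone in the entrywise absolute value. Cauchy–Schwarz gives $[gg']_1\le[g]_2[g']_2$.

Let $\mathcal B=\{D:N(D)\le\tau/16\}$. For $D,D'\in\mathcal B$, parts (b) and (c) of Lemma 2 give

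$$\big[\,|w[D]|_0\big]_2\le\frac18,\qquad \big[\,|w[D]-w[D']|_0\big]_2\le\frac{10}\tau N(D-D'). \tag{8}$$

**Lemma 3.** *If $D\in\mathcal B$ and $W=z+\gamma p(\pi[D]W+g)$, then $N(W^\circ)\le14H\|z\|+8[g]_1$.*

*Proof.* First let $D=0$. Put $u=\pi_0W+g$, $g'=g+\pi_0z$ and $Z=\gamma pu$. Then $W=z+Z$, $\pi_0Z=u-g'$ and $u=Gg'$. In particular, $\|u\|\le[g']_1$. By Jensen's inequality,

$$|Z^\circ|_0^2=\pi_0Z^2-(u-g')^2\le(\gamma\pi_0p-I)u^2+2ug'.$$

Applying $G$ gives

$$G|Z^\circ|_0^2\le-u^2+2G(ug')\le2[g']_1^2.$$

Since $\|Z^\circ\|\le2[g']_1$, we get $N(Z^\circ)\le4[g']_1\le4[g]_1+4H\|z\|$. Also $N(z^\circ)\le(2+\sqrt H)\|z\|\le3H\|z\|$. Thus

$$N(W^\circ)\le7H\|z\|+4[g]_1.$$

For general $D$, apply this bound with $g+(\pi[D]-\pi_0)W$ in place of $g$. The added term equals $\pi_0(w[D]W^\circ)$. By (8), its $[\cdot]_1$-norm is at most $N(W^\circ)/8$. Moving it to the left-hand side proves the lemma. □

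The next lemma saves the factor $H$: in the norm $N$, the Lipschitz constant of evaluation is only linear in the horizon.

**Lemma 4.** *Suppose that $\|\mathcal T_\tau Q-Q\|+2\tau\ell\le B$, and let $F(D)=(Q_{\pi[D]}-Q)^\circ$. For $D,D'\in\mathcal B$,*

$$N(F(D))\le14HB,\qquad N(F(D)-F(D'))\le1200\,\frac{HB}\tau\,N(D-D').$$

*Proof.* Write $\pi=\pi[D]$ and $\pi'=\pi[D']$. The function $W=Q_\pi-Q$ satisfies $W=z+\gamma p\pi W$ with $z=\mathcal T_\pi Q-Q$. By Lemma 2(d), $\|z\|\le B$. Lemma 3 gives the first bound.

The function $W=Q_\pi-Q_{\pi'}$ satisfies $W=\gamma p(\pi W+g)$, where

$$g=(\pi-\pi')Q_{\pi'}=(\pi-\pi')Q+(\pi-\pi')F(D').$$

By Lemma 2(d) and Cauchy–Schwarz,

$$|g|\le|w[D]-w[D']|_0\,\big(\sqrt2\,\tau\ell+|F(D')|_0\big).$$

The last factor has $[\cdot]_2$-norm at most $\sqrt{2H}\,\tau\ell+14HB\le15HB$. By (8), $[g]_1\le150(HB/\tau)N(D-D')$. Lemma 3 with $z=0$ concludes. □

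### A.3. One Update

**Lemma 5.** *Consider an update at level $\kappa$, with the parameters of either theorem, and let $B=2(\kappa+\varepsilon)$. Suppose that $\|\mathcal T_\tau Q-Q\|+2\tau\ell\le B$. Then all pairs used in the update are defined. If $Q^+$ is its result and $e$ is the residual of its last call, then*

$$\big\|(\mathcal T_\tau Q^+-Q^+)-(1-\alpha)(\mathcal T_\tau Q-Q)-\alpha e\big\|\le\tfrac3{16}\alpha\kappa.$$

*Proof.* Write $\pi=\pi[D_J]$, $U=\alpha(\hat Q_J-Q)$ and

$$\zeta=V_\tau(Q+U)-V_\tau(Q)-\pi U.$$

We first show, in both settings, that the pairs are defined and that $\|\zeta\|\le\alpha\kappa/16$.

*Parameters of Theorem 1.* Put

$$\beta=\frac{\alpha HB}\tau=\frac{32}{10^6}\cdot\frac\kappa{\kappa+J\varepsilon}.$$

By Lemma 4, on $\mathcal B$ the map $\alpha F$ is bounded by $14\beta\tau$ and is $\frac12$-Lipschitz, both in the norm $N$. As long as $D_j\in\mathcal B$, the accuracy of the evaluator gives $\|Y_j-\alpha F(D_j)\|\le2\alpha\varepsilon$. The clipping gives, entrywise,

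$$|D_{j+1}-D_j|=(|Y_j-D_j|-\lambda_j)_+,\qquad |Y_j-D_{j+1}|\le\lambda_j.$$

Since $\lambda_0=2\alpha\varepsilon$, we have $|D_1|\le\alpha|F(0)|$. For $j\ge1$,

$$|Y_j-D_j|\le|Y_j-Y_{j-1}|+\lambda_{j-1}\le\alpha|F(D_j)-F(D_{j-1})|+\lambda_j.$$

It follows that

$$|D_{j+1}-D_j|\le\alpha|F(D_j)-F(D_{j-1})|.$$

The evaluation errors do not appear in this inequality. As $N$ is monotone, induction on $j$ gives

$$N(D_{j+1}-D_j)\le14\cdot2^{-j}\beta\tau,\qquad N(D_{j+1})\le28\beta\tau\le\tau/16.$$

So every $D_j$ lies in $\mathcal B$. The choice of $J$ and $\kappa>\eta$ give $J\ge3$ and $2^{-J}HB\le\kappa/4$. Hence

$$\|Y_J-D_J\|\le(4J+2)\alpha\varepsilon+14\cdot2^{-J}\alpha HB\le5\alpha(\kappa+J\varepsilon). \tag{9}$$

Also $\|Y_J\|\le14\beta\tau+2\alpha\varepsilon\le28\beta\tau$.

At each state, $U$ and $Y_J$ differ by a constant, so replacing $U$ by $Y_J$ leaves $\zeta$ unchanged. By (3) and the mean value theorem, at each state there is a $\tilde D$ between $D_J$ and $Y_J$ such that

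$$\zeta=V_\tau(Q+Y_J)-V_\tau(Q+D_J)-\pi(Y_J-D_J)=\big(\pi_\tau(Q+\tilde D)-\pi\big)(Y_J-D_J).$$

At that state, Lemma 2(a) gives $\|\pi_\tau(Q+\tilde D)-\pi_0\|_1\le2h\le8\|\tilde D\|/\tau$. Lemma 2(b) gives $\|\pi-\pi_0\|_1\le2\|D_J\|/\tau$. These two bounds sum to at most $280\beta$. With (9),

$$\|\zeta\|\le1400\,\alpha\beta(\kappa+J\varepsilon)\le\alpha\kappa/16.$$

*Parameters of Theorem 2.* Here $\pi=\pi_0$ and $\|Q_\pi-Q\|\le H\|\mathcal T_\pi Q-Q\|\le HB$. So $\|U\|\le2\alpha HB\le\tau/4$. Lemma 2(a), applied with $D=U$, gives

$$\|\zeta\|\le\frac{8\alpha^2H^2B^2}\tau=\frac{512}{10^4}\,\alpha\kappa\le\frac{\alpha\kappa}{16}.$$

*Conclusion.* By the definition of $\zeta$,

$$\mathcal T_\tau Q^+-Q^+=\mathcal T_\tau Q-Q+(\gamma p\pi-I)U+\gamma p\zeta.$$

Moreover, $(\gamma p\pi-I)U=\alpha e-\alpha(\mathcal T_\pi Q-Q)$. The expression in the lemma therefore equals $\alpha(\mathcal T_\tau Q-\mathcal T_\pi Q)+\gamma p\zeta$. By Lemma 2(d), its norm is at most $2\alpha\tau\ell+\alpha\kappa/16=3\alpha\kappa/16$. □

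### A.4. Summing the Updates

Start with $\bar e=0$, and set $\bar e\leftarrow(1-\alpha)\bar e+\alpha e$ at each update. Then $Q$ and $\bar e$ are combinations of the answers and of the residuals with the same weights $c_k$. These weights are nonnegative and sum to at most one. By (1), $\|\bar e\|\le(1+\gamma)\varepsilon$.

We claim that $\|\mathcal T^*Q-Q-\bar e\|\le\kappa$ whenever the outer loop tests $\kappa$. This holds initially, since $\|r\|\le1$. Suppose that it holds at the start of a level, and put $y=\mathcal T_\tau Q-Q-\bar e$. Since $\|\mathcal T_\tau Q-\mathcal T^*Q\|\le\kappa/16$, the level starts with $\|y\|\le17\kappa/16$. As long as this bound holds,

$$\|\mathcal T_\tau Q-Q\|+2\tau\ell\le\tfrac{19}{16}\kappa+2\varepsilon\le B.$$

Lemma 5 then gives $\|y^+\|\le(1-\alpha)\|y\|+3\alpha\kappa/16$, so the bound persists. After $\lceil2/\alpha\rceil$ updates,

$$\|\mathcal T^*Q-Q-\bar e\|\le\Big(\tfrac{17}{16}\exp(-2)+\tfrac3{16}+\tfrac1{16}\Big)\kappa<\frac\kappa2.$$

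This proves the claim, and hence (4). Inequalities (5) and (6) follow from Lemma 1 by writing $\delta=\bar e+(\delta-\bar e)$, where $\|\delta-\bar e\|\le\eta$.

Each level makes at most $3(J+1)/\alpha$ calls. There are $\lceil\log_2(1/\eta)\rceil$ levels, over which $\sum\kappa^{-1}\le2/\eta$ and $\sum\kappa^{-2}\le2/\eta^2$. Substituting the two choices of $\alpha$ gives the two bounds on $K$. □

## B. Proofs of Lemma 1 and of the Corollaries

**Lemma 1.** For every pair $\pi$, we have $Q_\pi-Q=H\Gamma_\pi(\mathcal T_\pi Q-Q)$. For all $\mu'$ and $\nu'$, the minmax property gives

$$(\mu'\otimes\nu)Q\le V(Q)\le(\mu\otimes\nu')Q.$$

Therefore

$$Q_{\mu',\nu}\le Q+H\Gamma_{\mu',\nu}\delta,\qquad Q_{\mu,\nu'}\ge Q+H\Gamma_{\mu,\nu'}\delta.$$

Averaging over actions gives $v_{\mu',\nu}\le V(Q)+H\|\delta\|$ and $v_{\mu,\nu'}\ge V(Q)-H\|\delta\|$, which bounds the gap. The second claim follows from $Q^*\le Q_{\mu^*,\nu}$ and $Q_\mu=Q_{\mu,\bar\nu}$. Finally, Jensen's inequality gives $\rho^\top(\Gamma_\pi f)^2\le\rho^\top\Gamma_\pi f^2\le C_\pi\,\rho^\top f^2$. □

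To see that $C_\pi$ cannot be replaced by the $\mathcal L_2$-norm of the density, take an MDP with one state and two actions of rewards $1$ and $0$. Let $\rho=(1-t,t)$ with $t\le1/2$, and let $Q\equiv H$. The second action is greedy and loses $\gamma H$. The residual has norm $\sqrt t$, and every probability density has $\mathcal L_2(\rho)$-norm at most $t^{-1/2}$. The resulting bound would be at most $2Ht^{1/4}$, which tends to zero with $t$.

**Corollary 1.** The BRMPI normal matrix is positive definite for every pair. The answer is thus continuous on the compact set of pairs, and so is $Q_\pi$. Hence the accuracy is finite. Every call has $\|e\|_{2,\rho}\le\varepsilon_\Phi$, and (4) and (6) apply. □

**Corollary 2.** By compactness, $A_\pi^{-1}$ is bounded, so the accuracy is finite. Invertibility of $A_\pi$ implies that of $\Phi^\top\Delta_\rho\Phi$, so $\Pi_\rho$ is defined. Every call satisfies $\Phi^\top\Delta_\rho e=0$, that is, $\Pi_\rho e=0$. Projecting (4) gives the bound.

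Now let $Q=\Phi\omega$ and $Q'=\Phi\omega'$ have minmax pairs $(\mu,\nu)$ and $(\mu',\nu')$. Then

$$(\mu'\otimes\nu)(Q-Q')\le V(Q)-V(Q')\le(\mu\otimes\nu')(Q-Q').$$

The set of pairs at each state is connected, so some pair $\pi$ satisfies $\pi(Q-Q')=V(Q)-V(Q')$. With $\Psi(\omega)=\Phi^\top\Delta_\rho(\Phi\omega-\mathcal T^*\Phi\omega)$, this gives

$$\omega-\omega'=A_\pi^{-1}\big(\Psi(\omega)-\Psi(\omega')\big).$$

By (4), $\Psi(\omega_\eta)\to0$. So $(\omega_\eta)$ is Cauchy as $\eta\to0$, and its limit is the only zero of $\Psi$. □

## C. Proof of Theorem 3

In both parts we draw the game at random and specify an *ideal answer* to each call. The evaluator returns the ideal answer if it is accurate within $\varepsilon$, and $Q_\pi$ otherwise. The *ideal run* is the run that receives only ideal answers. The actual run coincides with it when all those answers are accurate. A lower bound on the loss averaged over games then holds for at least one game.

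**Part (i).** Put $n=\lceil1/\theta\rceil$, $m=\lceil2HKn/\theta^2\rceil$ and $\varepsilon'=\varepsilon/(1+\theta)$. Draw $i^*\in\{1,\dots,n\}$ and $j^*\in\{1,\dots,m\}$ uniformly and independently.

States $1,\dots,n$ are absorbing, and both players have $m$ actions there. For $i=i^*$, set $\sigma_i=1$ and $\chi_i=\mathbf 1\{a^1=j^*\}$. For $i\ne i^*$, set $\sigma_i=-1$ and $\chi_i=\mathbf 1\{a^2=j^*\}$. The reward in state $i$ is

$$\tfrac12+\sigma_i\varepsilon'\big(2\chi_i-(1-\gamma)\big).$$

In state $0$, player 1 chooses the next state $i\in\{1,\dots,n\}$ and receives $\frac12+\sigma_i(1+\gamma)\varepsilon'$. All rewards lie in $[0,1]$.

Let $q_i$ be the probability that $\chi_i=1$ under $\pi$ in state $i$. Then $v_\pi(i)=H/2+\sigma_i\varepsilon'(2Hq_i-1)$, and so

$$Q_\pi(i,a^1,a^2)=\tfrac H2+\sigma_i\varepsilon'(2\chi_i-1+2\gamma Hq_i),\qquad Q_\pi(0,i)=\tfrac H2+\sigma_i\varepsilon'(1+2\gamma Hq_i).$$

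The ideal answer is the constant $H/2$. It is accurate if $\sum_iq_i\le\theta/(2H)$. The ideal run is independent of $(i^*,j^*)$, so each of its calls has $\mathbb E\sum_iq_i=n/m$. By Markov's inequality and a union bound, the two runs differ with probability at most $2HKn/(m\theta)\le\theta$. In the ideal run, $\mathbb E\,\mu(i^*|0)=1/n\le\theta$. In the actual run, therefore, $\mathbb E\,\mu(i^*|0)\le2\theta$.

Player 1 can force $q_{i^*}=1$, and player 2 can force $q_i=1$ for every $i\ne i^*$. Since $1+2\gamma H=(1+\gamma)H$,

$$v^*(0)-v_\mu(0)\ge2(1+\gamma)H\varepsilon'\big(1-\mu(i^*|0)\big).$$

Taking expectations and using $(1-2\theta)/(1+\theta)\ge1-3\theta$ proves (i).

**Part (ii).** The hypotheses imply $H\ge40$. Put $k=\lceil4\log_2(1/\varepsilon)\rceil$ and $L=Kk+1$. Then $L\le\frac H4\ln(1/\varepsilon)$, so $\gamma^L\ge\exp(-2L/H)\ge\sqrt\varepsilon$.

The states are $0,\dots,L$ and a sink. State $0$ and the sink are absorbing. The reward is $1$ in state $0$ and zero elsewhere. Draw independent uniform actions $z_1,\dots,z_L\in\{0,1\}$. In state $i\ge1$, action $z_i$ leads to $i-1$, and the other action leads to the sink.

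The ideal answer to call $t$ equals $Q_\pi$ on states $0,\dots,tk$ and zero elsewhere. Given $\pi$, it depends only on $z_1,\dots,z_{tk}$. Its error is at most

$$v_\pi(tk)\le H\prod_{i=(t-1)k+1}^{tk}\pi(z_i|i).$$

In the ideal run, the policy of call $t$ is independent of the $z_i$ in this product. The right-hand side thus has expectation $H2^{-k}\le H\varepsilon^4$. By Markov's inequality, the two runs differ with probability at most $KH\varepsilon^3\le1/4$.

The output of the ideal run is independent of $z_L$. In the actual run, therefore, $\mathbb E\,\mu(z_L|L)\le3/4$. Finally,

$$\mathbb E\big[v^*(L)-v_\mu(L)\big]\ge\gamma^LH\big(1-\mathbb E\,\mu(z_L|L)\big)\ge H\sqrt\varepsilon/4.\qquad\square$$
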